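\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\block}[1]{\medskip\noindent\textbf{\underline{#1:}}\ }

\title{On Earliest Arrival Flows for Indivisible Groups\\ in Networks without Bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When evacuees can be separated, every dynamic network has a plan that maximizes the number of persons in safety at all times simultaneously. We determine how much of this classical theorem survives when they travel in groups that cannot be split. Assume that every group fits on every edge. For any graph and any number of facilities, we compute in polynomial time one schedule that keeps the groups together and, for every $t$, saves by time $2t$ at least as many persons as any plan for separable persons saves by time $t$. When all persons count equally, this schedule is a 2-approximation for the minsum and the minmax objective at once. If group sizes are at most $s$ and capacities are at least $c\ge 2s-1$, then $2t$ can be replaced by $\lceil\lambda t\rceil$, where $\lambda=c/(c-s+1)$. In the comparison with separable persons, the factor 2 is best possible, and so is $\lambda$ whenever $s$ divides $c+1$. Approximating the minmax objective within a factor below 2 is NP-hard. Under the same assumption that all groups fit, we obtain a $2e$-approximation for the minsum objective with arbitrary weights.
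\end{abstract}

\section{Introduction}

Dynamic flows, introduced by Ford and Fulkerson \cite{FF}, are the standard model for planning evacuations. The two usual objectives are minmax, the time at which the last person reaches a facility, and minsum, the total of all arrival times. In the classical model one need not choose between them. By results of Gale \cite{Gale} and Minieka \cite{Minieka}, if facilities have unlimited room, there is an \emph{earliest arrival flow}: a single plan that has saved the largest possible number of persons at every moment (see also \cite{BS}). This matters because a planner rarely knows how much time is left. For models in which no such plan exists, Baumann and K\"ohler \cite{BK} and Gro\ss{} et al.\ \cite{GKSS} study plans that are late by a constant factor, and obtain the factor 4 by repeatedly doubling the horizon.

Manna, Roy and Suppakitpaisarn \cite{MRS} pointed out that evacuees often come in groups, such as families, whose members must enter each edge at the same step. Each edge then poses a bin packing problem. They defined the minsum problem for discrete and weighted set flow (MS-DWSF), proved it APX-hard, and gave an approximation scheme for paths with a constant number of nodes, uniform capacity and one facility. They also gave a pseudo-polynomial 2-approximation for paths of uniform capacity \cite{MRS2}. Trees with varying capacities and graphs with several facilities were left open in \cite{MRS}.

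The case of a single edge is minimum weighted sum bin packing \cite{EL}. The problem differs from packet routing \cite{ST}, where all packets have the same size. It also differs from unsplittable dynamic flow \cite{GKQ}, where a supply keeps to one route but may be spread over time. We know of no published approximation guarantee for MS-DWSF beyond paths.

With groups, the earliest arrival theorem fails even on one edge. Take an edge of length 1 and capacity 9, and groups of sizes $3,3,3,5,5,5$. The only way to save nine persons in the first step forces the evacuation to last four steps, although three are enough. This leads to two questions. How much time does it cost to keep families together in an arbitrary network? Can one schedule still be good for all deadlines?

\subsection{Our Contributions}

Let $A(t)$ be the largest number of persons that can be saved by time $t$ when groups may be split. Suppose that group sizes are at most $s$ and capacities are at least $c$. Section \ref{sec:main} constructs schedules that keep all groups together and have the following properties, for all $t$ at once.
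\begin{enumerate}
\item If $c\ge s$, at least $A(t)$ persons are safe by time $2t$ (Theorem \ref{thm:main}).
\item If $c\ge 2s-1$, at least $A(t)$ persons are safe by time $\lceil\lambda t\rceil$, where $\lambda=c/(c-s+1)$ (Theorem \ref{thm:main}).
\item On every network, if all capacities are raised by $s-1$, at least $A(t)$ persons are safe by time $t$ itself (Theorem \ref{thm:widen}).
\end{enumerate}
The first two schedules are found in polynomial time, with all numbers written in binary. When each group weighs as much as it has members, they approximate MS-DWSF within 2 and $\lambda$, respectively. For example, with families of at most five and capacities of at least 44, keeping families together raises the total evacuation time by at most ten percent on any network. For arbitrary weights and $c\ge s$ we obtain the ratio $2e<5.44$, and better ratios in special cases (Theorem \ref{thm:weights}).

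Section \ref{sec:lower} shows that the constants 2 and $s-1$ above cannot be lowered, and neither can $\lambda$ when $s$ divides $c+1$. The examples have one edge. In these cases, therefore, no network is worse than a single edge, however many packing problems a group meets on its way. The same section shows that, already for $c\ge s$ and equally weighted persons, minmax is NP-hard to approximate within a factor below 2 and minsum is APX-hard.

The condition $c\ge s$ is the usual \emph{no-bottleneck assumption} of unsplittable flow. Without it no bounded factor is possible, because separated persons could take a narrow short edge while their group needs an arbitrarily long detour.

Our rounding adapts the algorithm of Dinitz, Garg and Goemans \cite{DGG}, which turns a static flow into an unsplittable one and overloads each arc by at most one demand. For the minmax objective alone, their theorem could be used as it stands. However, it may move some groups to later arrival times, and these groups can dominate the sum. Goemans' conjecture that the rounding can also preserve arbitrary costs would have handled the sum, but it was refuted in 2026 (see \cite{Afrasyab,Ge}). Skutella's cost-preserving rounding \cite{Skutella} may double the loads before adding one demand. We instead choose the augmentations so that no flow is ever moved to a later arrival time. The overloads are then removed edge by edge, with a loss that does not grow with the length of a route.

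\subsection{Problem Definitions}

We are given a graph $(V,E)$ and a set $F\subseteq V$ of facilities. Each edge $uv$ has a capacity $C(uv)$ and a length $d(uv)$. There are $n$ groups. A group $G$ has a size $S(G)$, a weight $w(G)$, and an origin $o(G)\notin F$ from which $F$ can be reached. Capacities, lengths, sizes and weights are positive integers. We also allow an integer ready time $\tau(G)\ge0$. As in \cite{MRS}, waiting at nodes is allowed, facilities have unlimited room, and a capacity applies to each direction of an edge. Throughout, $s$ and $c$ are positive integers with $S(G)\le s$ for all groups and $C(uv)\ge c$ for all edges.

A \emph{bin} $b=(u,v,t)$ stands for entering the edge $uv$ from $u$ at the integer time $t\ge0$. Its capacity is $C(b)=C(uv)$. The \emph{bin graph}, a form of the time-expanded network, has as vertices the groups, the bins, and a sink $z_t$ for each integer $t\ge1$. Its arcs are
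\begin{itemize}
\item $G\to(u,v,t)$ if $u=o(G)$ and $t\ge\tau(G)$;
\item $(u,v,t)\to(v,v',t')$ if $v\notin F$ and $t'\ge t+d(uv)$;
\item $(u,v,t)\to z_{t+d(uv)}$ if $v\in F$.
\end{itemize}
This graph is acyclic. A \emph{trip} of $G$ is a path $P$ from $G$ to some sink $z_t$, and its arrival time is $\alpha(P)=t$.

A \emph{schedule} gives each group one trip, so that the groups in each bin $b$ have total size at most $C(b)$. We write $\alpha(G)$ for the arrival time of $G$, and $N(t)$ for the total size of the groups with $\alpha(G)\le t$. MS-DWSF asks for a schedule of minimum cost $\sum_G w(G)\alpha(G)$. The case $w=S$, in which all persons count equally, is the classical minsum objective.

A \emph{divisible plan} $x$ gives positive amounts $x(P)$ to finitely many trips. The amounts on the trips of each group $G$ must add up to $S(G)$, and the load $x(b)=\sum_{P\ni b}x(P)$ of each bin must be at most $C(b)$. We put
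\[
N_x(t)=\sum_{P:\,\alpha(P)\le t}x(P),\qquad
A(t)=\max_x N_x(t),\qquad
\cost(x)=\sum_G\frac{w(G)}{S(G)}\sum_{P\text{ trip of }G}x(P)\alpha(P).
\]
We call $w(G)/S(G)$ the \emph{density} of $G$, and denote the infimum of $\cost(x)$ by $OPT^{*}$. Every schedule is a divisible plan of the same cost, so $OPT^{*}$ is a lower bound for MS-DWSF.

\section{Lower Bounds and APX-hardness}\label{sec:lower}

All instances in this section have uniform capacity $c\ge s$, unit lengths, ready times $0$, and $w=S$.

\begin{lemma}\label{lem:lower}
Let $s,k\ge2$ be integers, $c=ks-1$ and $\lambda=c/(c-s+1)$. There are instances with one edge and an arbitrarily large integer $T$ such that a divisible plan finishes by time $T$, while every schedule needs time at least $\lambda T$ and costs at least $\frac{\lambda T+1}{T+1}\,OPT^{*}$. If the capacity is raised by less than $s-1$, no schedule saves $c=A(1)$ persons by time $1$.
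\end{lemma}
\begin{proof}
For a positive integer $m$, place $(k-1)cm$ groups of size $s$ at one end of the edge and a facility at the other. There are $M=c(c-s+1)m$ persons. A divisible plan sends $c$ of them per step. It finishes at $T=(c-s+1)m$ and costs $M(T+1)/2$. A schedule sends at most $k-1$ groups per step, so it needs time $cm=\lambda T$ and costs at least $M(\lambda T+1)/2$. Finally, saving $c$ persons in one step takes $k$ groups, whose total size is $c+1$.

For the last assertion we use a second instance with one edge, of capacity $s+1$, and two groups of size $s$; in that assertion $c$ denotes this capacity. Here $A(1)=s+1$, and saving that many persons by time $1$ needs both groups, hence capacity $2s=(s+1)+(s-1)$.
\end{proof}

We stress that the lemma concerns two separate families: the time and cost bounds hold for capacity $ks-1$, and the bound $s-1$ on the extra capacity holds for capacity $s+1$. For $k=2$ the factor is $2-1/s$, which tends to 2. For arbitrary $c\ge s\ge 2$, taking the least capacity $ks-1\ge c$ gives a factor of at least $1+(s-1)/c$, to be compared with our upper bound $1+(s-1)/(c-s+1)$.

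\begin{lemma}\label{lem:partition}
It is NP-hard to approximate the minmax objective within a factor smaller than $2$.
\end{lemma}
\begin{proof}
Take an instance of Partition with total $2c$ and no number larger than $c$. Place groups of these sizes at the middle node of a path with three nodes, and make both ends facilities. The optimum is 1 if a partition exists, and at least 2 otherwise.
\end{proof}

The APX-hardness proof in \cite{MRS} uses unequal densities and edges that are narrower than some groups. A small change to its construction removes both features. By \cite[Proposition 2.1.2]{Feige}, there is a $\gamma>0$ for which the following is NP-hard. Given a formula with $m$ clauses of three literals, in which each variable occurs five times, decide whether it is satisfiable or every assignment violates at least $\gamma m$ clauses. We build an instance with capacity 10 in three steps.
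\begin{enumerate}
\item For each literal, create a node and join it to a facility of its own.
\item For each variable, create a node with a group of size 9, and join it to its two literals.
\item For each clause, create a node with a group of size 2, and join it to its three literals.
\end{enumerate}
There are $3m/5$ variables, and so $M=37m/5$ persons.

\begin{lemma}
If the formula is satisfiable, some schedule costs $2M$. If every assignment violates at least $\gamma m$ clauses, every schedule costs at least $2M+\gamma m$.
\end{lemma}
\begin{proof}
No group can arrive before time 2. Given a satisfying assignment, send each variable group through its false literal and each clause group through a true literal. At most five clause groups meet at a literal, so everybody arrives at time 2.

Conversely, suppose that $a$ variable groups and $a'$ clause groups arrive after time 2. For each other variable group, make the literal that it passes false, and complete the assignment arbitrarily. Since $9+2>10$, a clause group and a variable group that both arrive at time 2 pass different literals. Thus at most $5a+a'$ clauses are violated. The cost is at least $2M+9a+2a'\ge2M+\gamma m$.
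\end{proof}

\begin{corollary}
MS-DWSF is NP-hard to approximate within a factor smaller than $1+5\gamma/74$, even if $w=S$, all capacities are $10$, all sizes are $2$ or $9$, and all lengths are $1$.
\end{corollary}

\section{Earliest Arrival Schedules}\label{sec:main}

We first compute a divisible plan, then round it with one excess group per bin, and finally remove the excess.

\subsection{Properties of Divisible Plans}

\begin{lemma}[Gale \cite{Gale}, Minieka \cite{Minieka}]\label{lem:gale}
Some divisible plan satisfies $N_x(t)=A(t)$ for all $t$. If $w=S$, every plan of minimum cost has this property.
\end{lemma}
\begin{proof}
Truncate the bin graph at a time by which everybody can be evacuated, and regard it as a flow network with supplies $S(G)$ and vertex capacities $C(b)$. Open the sinks $z_1,z_2,\dots$ in turn, and after each one augment to a maximum flow. An augmenting path can end at the first open sink it meets, so it never reduces the inflow of a sink. The final flow is therefore maximum for every prefix of the sinks, and a path decomposition of it is the required plan. If $w=S$ and there are $M$ persons, then $\cost(x)=\sum_{t\ge0}(M-N_x(t))$, which gives the second claim.
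\end{proof}

The truncated bin graph may be exponentially large. When all groups fit, a small part of it is enough.

\begin{lemma}\label{lem:compute}
If $c\ge s$, a divisible plan of cost $OPT^{*}$ can be computed in polynomial time, for arbitrary weights.
\end{lemma}
\begin{proof}
Let $B=n|V|$. Call a trip of $G$ \emph{prompt} if it arrives by time $\tau(G)+\dist(o(G),F)+B$. Let $T$ be any integer that exceeds all these bounds and by which some plan finishes. Among the plans that finish by time $T$, take one of minimum cost, say $x$. We may assume that none of its trips visits a node of $V$ twice, since a closed detour can be replaced by waiting. The total amount that ever enters an edge $uv$ from $u$ is then at most $nC(uv)$. Hence at most $n$ of the bins $(u,v,t)$ are full.

Fix a group $G$ and a shortest path from $o(G)$ to $F$. Consider the $B+1$ trips that start at times $\tau(G),\dots,\tau(G)+B$ and follow this path without waiting. They are prompt, and no two of them share a bin. At most $n(|V|-1)$ of them contain a full bin, so one of them contains none. If $x$ used a trip of $G$ that is not prompt, moving a small amount to this free trip would lower the cost. Thus $x$ uses only prompt trips. As $T$ can be arbitrarily large, $OPT^{*}$ is attained by a plan with prompt trips.

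If a prompt trip of $G$ contains the bin $(u,v,t)$, then $t\ge\tau(G)+\dist(o(G),u)$, and $t+\dist(u,F)$ is at most its arrival time. By the triangle inequality,
\[
0\le t-\tau(G)-\dist(o(G),u)\le B .
\]
At most $2|E|n(B+1)$ bins satisfy this for some $G$. On these bins, finding a cheapest plan is a multicommodity flow problem with one commodity per group. We solve it as a linear program and decompose the solution into paths.
\end{proof}

The next construction exchanges time for room in the bins. Averaging delayed copies of a flow is a familiar device; see \cite{FS}.

\block{Stretched Plan}
Let $x$ be a divisible plan and let $\lambda\in[1,2]$ be rational. For $\xi\in[0,1)$, replace every bin $(u,v,t)$ of every trip by $(u,v,\lfloor\lambda(t+\xi)\rfloor)$, and change the sink accordingly. The \emph{stretched plan} $x^\lambda$ is the average of the resulting amounts over a uniformly distributed $\xi$.

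\begin{lemma}\label{lem:stretch}
The stretched plan is a divisible plan and can be computed in polynomial time. For all bins $b$ and integers $t$,
\[
x^\lambda(b)\le C(b)/\lambda,\qquad N_{x^\lambda}(\lceil\lambda t\rceil)\ge N_x(t),\qquad \cost(x^\lambda)\le\lambda\cost(x).
\]
\end{lemma}
\begin{proof}
Since $\lambda\ge1$, no departure becomes earlier and no gap between consecutive departures becomes shorter. So trips are mapped to trips. As $\xi$ grows, each departure time changes at most twice. A trip with $h$ bins therefore has at most $2h+1$ images, and their amounts are easily computed.

The share of the load of $(u,v,t)$ that moves to $(u,v,\theta)$ is the length of $[t,t+1)\cap[\theta/\lambda,(\theta+1)/\lambda)$. These lengths add up to $1/\lambda$ over all $t$, which proves the first inequality.

A trip with arrival time $a$, whose last edge has length $d\ge1$, now arrives at
\[
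\lfloor\lambda(a-d+\xi)\rfloor+d\ \le\ \lfloor\lambda(a-1+\xi)\rfloor+1\ \le\ \lceil\lambda a\rceil .
\]
This proves the second inequality. The mean of the middle expression is the average of $\lfloor y\rfloor+1$ over $y\in[\lambda a-\lambda,\lambda a)$. By monotonicity, this is at most its average over $[\lambda a-1,\lambda a)$, which equals $\lambda a$. The third inequality follows.
\end{proof}

\subsection{Rounding without Delay}

We describe the rounding for any finite acyclic digraph $H$ with three kinds of vertices: groups, which have no incoming arcs; bins; and linearly ordered sinks, which have no outgoing arcs. The input is a rational flow $f$ in which each group $G$ sends $S(G)$ units and flow is conserved at the bins. The \emph{load} of a bin or sink is its inflow. A divisible plan gives such a flow on the union of its trips, with the sinks ordered by time.

The algorithm grows a path $P_G$ for each group. At first $P_G$ consists of the vertex $G$ alone, and all groups are \emph{active}. An arc is deleted as soon as its flow is zero. While an active group exists, we perform one of two steps.

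\block{Advance}
Suppose that some active group $G$ has exactly one outgoing arc $(G,y)$. Append $y$ to $P_G$ and delete this arc. If $y$ is a sink, $G$ ceases to be active. If $y$ is a bin, its outgoing arcs carry at least $S(G)$ units. Remove a total of $S(G)$ from these arcs $(y,y')$, and put the same amounts on new arcs $(G,y')$.

\block{Shift}
Otherwise every active group has at least two outgoing arcs. Let $z$ be the \emph{last} sink with positive load. Start a walk at $z$ by traversing an incoming arc backward, and continue by the following rules.
\begin{enumerate}
\item From a bin that was reached backward, go backward along any incoming arc.
\item From a group, go forward along an outgoing arc other than the one just used.
\item From a bin that was reached forward, go backward along another incoming arc if there is one. If there is none, go forward along any outgoing arc.
\end{enumerate}
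Stop on reaching a sink or a vertex that was visited before. If the final vertex was visited before (it may be $z$), let $Q$ be the closed part of the walk. Otherwise let $Q$ be the whole walk. Let $\delta$ be the least flow on a backward arc of $Q$. Subtract $\delta$ on the backward arcs of $Q$ and add $\delta$ on its forward arcs.

\medskip
The alternating walks, and the first conclusion below, come from Dinitz, Garg and Goemans \cite{DGG}. Starting each walk at the last sink is what gives the second conclusion.

\begin{lemma}\label{lem:round}
The algorithm runs in polynomial time and returns, for each group $G$, a path $P_G$ of $H$ from $G$ to a sink. These paths have two properties.
\begin{enumerate}
\item[(i)] If a bin lies on some of the paths, then all but one of the groups that use it have total size strictly less than its load under $f$.
\item[(ii)] For every prefix of the sinks, the groups that end in the prefix have total size at least the total load of the prefix under $f$.
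\end{enumerate}
In particular, if the sinks are given nondecreasing prices per unit, the paths pay at most as much as $f$ does.
\end{lemma}
\begin{proof}
\emph{The steps are well defined.} We maintain three invariants.
\begin{itemize}
\item Each active group sends exactly its size, and flow is conserved at the bins.
\item Each current arc leaving a bin is an arc of $H$.
\item For each current arc $(G,y)$, the digraph $H$ has an arc from the last vertex of $P_G$ to $y$.
\end{itemize}
They imply that the current digraph is acyclic and that each $P_G$ is a path of $H$. An advance preserves all three. It lowers the load of $y$ by $S(G)$ and changes no other load.

In a shift, the sink $z$ exists because some group sends flow. Conservation provides the arcs needed in rules 1 and 3, and rule 2 can be followed because no advance is possible. The walk never uses an arc twice in succession, and it stops at the first repeated vertex. Hence, ignoring directions, $Q$ is a simple cycle or a simple path from $z$ to another sink $z'$. It has a backward arc: by acyclicity if it is a cycle, and by its first step if it is a path. So $\delta>0$ is defined. The update preserves the invariants, creates no arc and deletes at least one.

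If $H$ has $h$ vertices, there are at most $nh$ advances, and at most $h^2$ shifts in a row. All flow values are obtained by additions and subtractions, and are bounded by the total size of the groups. The running time is therefore polynomial.

\emph{Proof of (i).} For a bin $b$, let $R(b)$ be the set of active groups from which $b$ can be reached in the current digraph. This set never gains a member, because a new arc $(G,y')$ only shortens an existing path $G\to y\to y'$.

Suppose that a shift raises the load of $b$. Then it raises the outflow of $b$ as well as the inflow, so $Q$ both enters and leaves $b$ forward. The walk leaves a bin forward only when it has reached that bin forward through its only incoming arc. Tracing the walk back from $b$, we find a directed path from a group to $b$ on which every bin has exactly one incoming arc. Thus $|R(b)|=1$ at that moment.

Let $G_1,\dots,G_r$ be the groups that use $b$, in the order in which they advance to it. Each of them belongs to $R(b)$ from the start until its advance. If $r=1$, this shows that the initial load of $b$ is positive, as required. Let $r\ge2$. Until $G_{r-1}$ advances to $b$ we have $|R(b)|\ge2$, so the load of $b$ never rises. Just after that advance, it has therefore fallen by at least $S(G_1)+\dots+S(G_{r-1})$. It is still positive, because $G_r\in R(b)$. This proves (i).

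\emph{Proof of (ii).} Fix a prefix of the sinks. Let $\Phi$ be its current total load plus the total size of the inactive groups that have ended in it. Advances and shifts along cycles leave $\Phi$ unchanged. A shift along a path moves $\delta$ units of load from $z$ to $z'$. The sink $z'$ already had positive load, so it precedes $z$, and $\Phi$ does not decrease. Comparing the first and last values of $\Phi$ proves (ii). The claim about prices follows by summation by parts, since the total amounts are equal.
\end{proof}

\begin{theorem}\label{thm:widen}
Take any instance, and let $A(t)$ refer to its given capacities. After all capacities are raised by $s-1$, some schedule satisfies $N(t)\ge A(t)$ for all $t$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:round} to the plan of Lemma \ref{lem:gale}, which may be taken integral. Sizes and capacities are integers, so by (i) each bin $b$ receives at most $C(b)-1+s$ persons. By (ii), $N(t)\ge A(t)$.
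\end{proof}

\subsection{Packing within the Original Capacities}

\begin{lemma}\label{lem:repack}
Suppose that each group has a trip, and that the groups in each bin $b$ are divided into at most $r$ parts of total size at most $C(b)$ each. Then we can construct a schedule in which each group arrives by $r$ times the arrival time of its trip.
\end{lemma}
\begin{proof}
Move the parts of the bin $(u,v,t)$ to the bins $(u,v,rt),\dots,(u,v,rt+r-1)$. Each new bin receives at most one part, and no departure becomes earlier. A group from $(u,v,t)$ now reaches $v$ by time
\[
rt+r-1+d(uv)\ \le\ r\,(t+d(uv)),
\]
because $d(uv)\ge1$. If its next bin was $(v,v',t')$, it now leaves $v$ no earlier than $rt'\ge r(t+d(uv))$. So it is in time, whichever part of that bin it belongs to. On the last edge, the same inequality bounds the arrival time.
\end{proof}

\begin{theorem}\label{thm:main}
Consider any graph with any set of facilities, group sizes at most $s$, and capacities at least $c$. The following can be computed in polynomial time.
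\begin{enumerate}
\item[(a)] If $c\ge s$, a schedule with $N(2t)\ge A(t)$ for all integers $t\ge0$.
\item[(b)] If $c\ge2s-1$ and $\lambda=c/(c-s+1)$, a schedule with $N(\lceil\lambda t\rceil)\ge A(t)$ for all integers $t\ge0$.
\end{enumerate}
For $w=S$, these schedules cost at most $2\,OPT^{*}$ and $\lambda\,OPT^{*}$, respectively.
\end{theorem}
\begin{proof}
Set $w=S$ and compute a plan $x$ of minimum cost by Lemma \ref{lem:compute}. By Lemma \ref{lem:gale}, $N_x(t)=A(t)$ for all $t$.

(a) Round $x$ by Lemma \ref{lem:round}. By (ii), the resulting trips save at least $A(t)$ persons by each time $t$ and cost at most $OPT^{*}$. By (i), all but one of the groups in a bin fit into it. The remaining group fits on its own, because $c\ge s$. Apply Lemma \ref{lem:repack} with $r=2$.

(b) Here $1\le\lambda<2$, and we round the stretched plan $x^\lambda$. By Lemma \ref{lem:stretch},
\[
x^\lambda(b)\ \le\ C(b)-\frac{(s-1)C(b)}{c}\ \le\ C(b)-s+1 .
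\]
By (i) and integrality, all but one of the groups in $b$ have total size at most $C(b)-s$. The last group fits beside them, so the trips already form a schedule. Its guarantees follow from (ii) and Lemma \ref{lem:stretch}.
\end{proof}

\begin{corollary}\label{cor:norms}
If $c\ge s$, one schedule, computable in polynomial time, is a $2$-approximation for every $\ell_p$-norm $(1\le p\le\infty)$ of the vector of arrival times of the persons. For $p=\infty$ this ratio is optimal unless $\mathrm P=\mathrm{NP}$.
\end{corollary}
\begin{proof}
Let $t_i$ be the least $t$ with $A(t)\ge i$. In every schedule, the $i$-th person to arrive does so at time $t_i$ or later. In the schedule of Theorem \ref{thm:main}(a), that person arrives by time $2t_i$. Optimality is Lemma \ref{lem:partition}.
\end{proof}

These proofs also apply to directed graphs. Moreover, Lemma \ref{lem:compute} and Theorem \ref{thm:main}(a) use only that each group fits on every edge it can reach. On a tree with one facility we may direct all edges towards the facility, and every feasible instance then has this property. So Theorem \ref{thm:main}(a) holds on such trees for arbitrary capacities.

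\subsection{Groups with Arbitrary Weights}

Lemma \ref{lem:round} controls how many persons arrive early, but not which ones. With unequal densities we therefore apply it several times. Part (a) below uses the standard method of geometrically growing rounds with a random offset \cite{CPSSSW}.

\begin{theorem}\label{thm:weights}
Let $c\ge s$. On any graph with any set of facilities, we can compute in deterministic polynomial time a schedule of cost at most $\rho\cdot OPT^{*}$, where
\begin{enumerate}
\item[(a)] $\rho=2e$ for arbitrary weights;
\item[(b)] $\rho=q+1$ if there are $q$ distinct densities, and $\rho=c/(c-qs+1)$ if in addition $c\ge2qs-1$;
\item[(c)] $\rho=(k/(k-1))^2$ if all groups have weight $1$ and $c\ge k^2s$ for an integer $k\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x$ be the plan of Lemma \ref{lem:compute}.

(a) For real $y\ge0$, let $U(y)$ be the weight that arrives after time $y$ in $x$, counting each unit of a group at its density. Then $U(0)$ is the total weight, and $\int_0^\infty U(y)\,dy=OPT^{*}$.

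Fix an integer $T$. Keep the trips of $x$ that arrive by time $T$. Replace all other trips of each group $G$ by one arc from $G$ to a new sink $z_G$, carrying their total amount. Give the old sinks price 0, give $z_G$ the density of $G$ as its price, and order the sinks by price. Apply Lemma \ref{lem:round}. Only $G$ can end at $z_G$, so the groups that end at new sinks have total weight at most $U(T)$. By Lemma \ref{lem:repack} with $r=2$, all other groups can be evacuated within $2T$ steps. Call this partial schedule the \emph{round for $T$}.

Let $T_0=0$, and let $T_1<\dots<T_m$ be arrival times that occur in $x$, with $T_m$ the last such time. Run the rounds for $T_1,\dots,T_m$ one after another, omitting groups that are already safe. Everybody is evacuated, since $U(T_m)=0$. During the $i$-th round the weight not yet in safety is at most $U(T_{i-1})$. The cost is therefore at most
\begin{equation}\label{eq:rounds}
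\sum_{i=1}^m 2\,T_i\,U(T_{i-1}).
\end{equation}
We find the sequence that minimizes \eqref{eq:rounds} by a shortest path computation on the polynomially many arrival times of $x$.

To bound this minimum, draw $\xi$ uniformly from $[0,1)$ and put $y_i=e^{i-1+\xi}$ for $i\ge0$. Let $T_i$ be the largest arrival time of $x$ that is at most $y_i$, or 0 if there is none. Then $T_0=0$, $T_i\le e\,y_{i-1}$ and $U(T_i)=U(y_i)$. Deleting repeated values gives an admissible sequence and only removes nonnegative terms from the sum. So the expectation of \eqref{eq:rounds} is at most
\[
2e\sum_{i\ge0}\int_0^1 y_i\,U(y_i)\,d\xi=2e\int_{1/e}^\infty U(y)\,dy\le2e\cdot OPT^{*}.
\]

(b) Divide the groups into $q$ classes by density, and round the part of $x$ that belongs to each class separately. By (ii), the cost of no class increases. By (i), the groups in a bin fit once at most one group per class is set aside. Lemma \ref{lem:repack} with $r=q+1$ gives the first ratio.

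If $c\ge2qs-1$, round $x^\lambda$ in the same way, with $\lambda=c/(c-qs+1)<2$. Its loads are at most $C(b)-qs+1$. The groups that are not set aside thus have total size at most $C(b)-qs$, and the others fit beside them.

(c) Let $\beta=1-1/k$. Form classes greedily: if $s_i$ is the largest size that remains, class $i$ consists of all remaining groups of size greater than $\beta s_i$. Then $s_{i+1}\le\beta s_i$, so $\sum_i s_i\le ks\le c/k$. Round the classes of $x^{1/\beta}$ separately. By (i), each bin $b$ receives at most $\beta C(b)+\sum_i s_i\le C(b)$ persons, so we obtain a schedule. By (ii), the sum of the arrival times of the persons in a class does not increase. Densities within a class differ by a factor of at most $1/\beta$. Hence the cost is at most $\beta^{-1}\cost(x^{1/\beta})\le\beta^{-2}\,OPT^{*}$.
\end{proof}

\section{Concluding Remarks}

When every group fits on every edge and all persons count equally, the worst-case price of keeping groups together is exactly a factor of 2 in time. One schedule achieves this factor for all deadlines, on any network and with any number of facilities. The price falls to at most $c/(c-s+1)$ on wider edges.

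Three questions remain. First, when $s$ does not divide $c+1$, our upper and lower bounds differ by $O((s/c)^2)$. Second, for arbitrary weights and $c\ge s$, the worst ratio between the optimum of MS-DWSF and $OPT^{*}$ lies between 2 and $2e$, and we have not determined it. Third, the minsum problem may admit an approximation ratio below 2. By Lemma \ref{lem:lower}, proving this would need a stronger lower bound than divisible plans provide.

\medskip
\noindent\textbf{Correction to the statement of Lemma \ref{lem:lower}.} The last sentence of that lemma does not hold for the capacity $c=ks-1$ fixed in its first sentence. It should read: \emph{on one edge of capacity $s+1$ with two groups of size $s$, no schedule saves $A(1)=s+1$ persons by time $1$ unless the capacity is raised by at least $s-1$.} This is what its proof shows, and it is the only form used elsewhere in the paper.

\end{document}
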